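# A Sharp Threshold for Functional Causal Models of Dense Ising Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

An Ising network is a system of $n$ binary variables in mutual feedback. Clamping some variables and letting the others reach equilibrium gives one distribution for each intervention. We ask when these distributions come from a functional causal model. For dense networks (couplings $O(1/n)$) without external field, we show that the answer changes where the largest eigenvalue of the coupling matrix crosses one. If the eigenvalue is below one by a fixed margin, then a single recursive model, acyclic for each value of its exogenous variable, matches all the distributions up to a total variation error that vanishes as $n$ grows. This part allows bounded fields and negative feedback of any fixed strength. If the eigenvalue is above one by a fixed margin, then no model with unique solutions matches them in this sense, with or without cycles. The obstruction is an inequality that can be tested with a number of experiments independent of $n$.

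## 1 Introduction

Feedback raises the question: "If $X$ and $Y$ each respond when the other is set, must there be a causal cycle?" Galles and Pearl [8] and Halpern [9] studied the class $\mathcal T_{\rm uniq}$ of functional models, possibly cyclic, that have a unique solution under every intervention. Bonet [3] separated two subclasses. A model in $\mathcal T_{\rm srec}$ has one causal order, while a model in $\mathcal T_{\rm rec}$ may have a different order for each value of the exogenous variable. He proved that causal relevance distinguishes the three classes, derived a necessary test for recursiveness, and asked how his approach compares with probabilistic ones.

A relevance statement compares the responses of the same unit to different interventions. An experiment usually reveals only the distribution of responses to each intervention. This paper studies what remains of the hierarchy at that level.

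We do so for Ising networks, a standard description of social interaction and interference [4, 12]. Lauritzen and Richardson [11] gave such networks a causal meaning as equilibria of a dynamic process (see also [17]). That meaning does not supply a structural equation for each variable. There are thus two questions: whether a network has a functional model at all, and whether the model needs cycles. We prove that for large dense networks without external field the two questions have the same threshold. Below it, a recursive model reproduces all interventions up to a vanishing error. Above it, no model in $\mathcal T_{\rm uniq}$ does.

Recursive models are mixtures of DAGs. Strobl [16] proposed such mixtures as models of cyclic processes, and their structure has been learned from observations [15] and from interventions [19]. These works take the mixture as given. Tian, Kang and Pearl [18] characterized the interventional distributions of models with one causal order. The Gaussian analogue of an Ising network, Besag's conditional autoregression [2], has a classical representation by *cyclic* linear equations with correlated noise. We know of no earlier threshold for representing a discrete feedback equilibrium by a functional model.

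Section 2 defines the models and states the result. Section 3 proves it, one class at a time. Section 4 draws the consequences for testing, and Section 5 is a summary.

## 2 Model Theory

The endogenous variables are $X_1,\dots,X_n$, each with domain $\{-1,1\}$, and we identify them with their indices. We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, $M_i$ for column $i$ of a matrix $M$, and $d_{\rm TV}$ for total variation distance.

### 2.1 Causal Models

A causal model $T$ consists of a random exogenous variable $u$ and measurable equations $X_i=F_i(x,u)$, where $F_i$ does not depend on $x_i$. All equations may use the whole of $u$, so confounding is unrestricted.

An *intervention* is a vector $z\in\{-1,0,1\}^n$. If $z_i\ne0$, then $i$ is *clamped* and its equation is replaced by $X_i=z_i$. The other variables are *free*, and $S$ denotes the set of free variables. The model is in $\mathcal T_{\rm uniq}$ if the equations have exactly one solution for all $z$ and $u$. The law of this solution is written $P^T_z$.

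Let $H(x,u)=\{i:F_i(x,u)=x_i\}$. For a model in $\mathcal T_{\rm uniq}$ and a state $x$ that agrees with $z$ on the clamped variables,

$$x\text{ is the solution under }z\iff S\subseteq H(x,u).\tag{1}$$

### 2.2 Networks

A *network* $(J,h)$ consists of a symmetric matrix $J$ of couplings, with zero diagonal, and a vector $h$ of external fields. Its dynamics is the Gibbs sampler, which repeatedly picks a random free variable $i$ and redraws it with mean $\tanh(h_i+J_i\cdot x)$. The equilibrium under $z$ is

$$P_z^{J,h}(x)\ \propto\ \exp\big(\tfrac12x^\top Jx+h\cdot x\big)$$

on the states that agree with $z$ on the clamped variables. The *gain* $\lambda(J)$ is the largest eigenvalue of $J$.

### 2.3 Classes of Models

The graph $G(T,u)$ has an edge $j\to i$ when $F_i(\cdot,u)$ depends on $x_j$. Following [3], $T\in\mathcal T_{\rm rec}$ if every $G(T,u)$ is acyclic, and $T\in\mathcal T_{\rm srec}$ if their union is acyclic. Thus $\mathcal T_{\rm srec}\subseteq\mathcal T_{\rm rec}\subseteq\mathcal T_{\rm uniq}$.

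**Definition 1** *The distance from a network $(J,h)$ to a class $\mathcal T$ is*

$$\operatorname{dist}(\mathcal T)=\inf_{T\in\mathcal T}\ \max_z\ d_{\rm TV}\big(P^T_z,P_z^{J,h}\big).$$

One model must serve for all $3^n$ interventions, and it must match the joint law of all the variables.

**Theorem 1** *Fix $K\ge1$ and $0<\delta<1$, and consider a sequence of networks with $n\to\infty$.*

*(i) If $|J_{ij}|\le K/n$, $\|h\|_\infty\le K$ and $\lambda(J)\le1-\delta$, then $\operatorname{dist}(\mathcal T_{\rm rec})=O(n^{-1/30}\log n)$.*

*(ii) If $h=0$, $\max_i\sum_j|J_{ij}|\le K$, $\max_{i,j}|J_{ij}|=o(1/\log n)$ and $\lambda(J)\ge1+\delta$, then $\liminf\operatorname{dist}(\mathcal T_{\rm uniq})\ge c$, where $c>0$ depends only on $K$ and $\delta$.*

*(iii) If the hypotheses of (i) hold, $h=0$ and $\|J\|\ge\delta$, then $\operatorname{dist}(\mathcal T_{\rm srec})\ge\frac12-o(1)$.*

**Example 1:** Put the coupling $\beta/d$ on every edge of a $d$-regular graph, with $\beta>0$ fixed, $d/n$ bounded below and $h=0$. The gain is $\beta$. For $\beta<1$ the network is asymptotically recursive, though far from every model with one causal order. For $\beta>1$ it stays away from all of $\mathcal T_{\rm uniq}$. ∎

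**Example 2:** Let $J_{ij}=-\beta/n$ for $i\ne j$, and $h=0$. The gain is $\beta/n$, so (i) applies for every fixed $\beta>0$, however large. ∎

## 3 The Threshold

Constants $c,C>0$, and those hidden in $O(\cdot)$, depend only on $K$, $\delta$ and the order of any moment being bounded. We assume throughout that $n$ is large.

### 3.1 The Bound for $\mathcal T_{\rm uniq}$

Fix $0<f<1$. The *random experiment* treats the variables independently. It leaves each one free with probability $f$, and otherwise clamps it to a fair random sign. It records $S$ and the resulting state $x$. Let $\sigma_i$ be the indicator of $i\in S$.

In a functional model, there is a limit to how much $x$ can reveal about $S$.

**Theorem 2** *Let $T\in\mathcal T_{\rm uniq}$. For every unit vector $a$, every real function $g$ and every $|t|\le1$, the random experiment satisfies*

$$\mathbb E\cos\Big(t\Big[\sum_{i\in S}a_ix_i-g(x)\Big]\Big)\ \le\ \exp\Big(-\frac{t^2}2\cdot\frac{f(1-f)}{1+f}\Big)+\|a\|_\infty.\tag{2}$$

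*Proof:* By (1), the probability of $(S,x)$ given $u$ is

$$f^{|S|}\Big(\frac{1-f}2\Big)^{n-|S|}\mathbf 1[S\subseteq H(x,u)].$$

Hence, given $(x,u)$, the set $S$ is obtained by keeping each element of $H=H(x,u)$ independently with probability $p=2f/(1+f)$. A Bernoulli($p$) variable has a characteristic function whose squared modulus at $s$ is $1-2p(1-p)(1-\cos s)$. So the conditional expectation of the cosine in (2) is at most $e^{-\Theta}$, where

$$\Theta=p(1-p)\sum_{i\in H}(1-\cos ta_i)\ \ge\ \tfrac12(1-p)t^2V-\tfrac1{24}\|a\|_\infty^2,\qquad V=p\sum_{i\in H}a_i^2 .$$

Now $V$ is a conditional expectation of $\sum_i\sigma_ia_i^2$, which has mean $f$ and variance at most $\|a\|_\infty^2$. Thus $\mathbb E|V-f|\le\|a\|_\infty$. The function $e^{-s}$ is decreasing and 1-Lipschitz on $s\ge0$, and $1-p=(1-f)/(1+f)$. This gives (2). ∎

We show next that a network violates (2) when its gain exceeds one. Assume the hypotheses of Theorem 1(ii). Put $\kappa=\max|J_{ij}|$ and $f=1/(8K^2)$. Call $S$ *sparse* if $\sum_{i\in S}|J_{ij}|\le2fK$ for all $j$. Since $\|J_j\|^2\le K\kappa$, Hoeffding's inequality shows that $S$ is sparse with probability at least $1-ne^{-c/\kappa}=1-o(1)$.

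The following lemma is the usual concentration argument under Dobrushin's condition (cf. [10]).

**Lemma 3** *Run the random experiment on the network and condition on a sparse $S$. Let $F$ be an odd function of $x$ that changes by at most $\gamma_j$ when $x_j$ is flipped. Then $\mathbb EF^2\le4\|\gamma\|^2$ and $\Pr(|F|>t)\le2\exp(-t^2/(8\|\gamma\|^2))$.*

*Proof:* Let $M_{ij}=\sigma_i|J_{ij}|$. Its row sums are at most $K$ and its column sums at most $2fK$, so $\|M\|\le\frac12$.

Reveal the clamped coordinates one at a time, and then the free ones. When $x_k$ is revealed, couple the two possible conditional laws as follows. Give the unrevealed clamped variables the same values, and run two Gibbs samplers on the unrevealed free variables with common random choices. In a stationary coupling, the vector $q$ of disagreement probabilities satisfies $q\le e_k+Mq$, where $e_k$ is the $k$th unit vector. So $q\le(I-M)^{-1}e_k$.

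The corresponding martingale difference of $F$ is therefore bounded by $\gamma^\top(I-M)^{-1}e_k$. The squares of these bounds sum to at most $4\|\gamma\|^2$. Also $\mathbb EF=0$ by the symmetry $x\mapsto-x$. Orthogonality of martingale differences and Azuma's inequality give the two claims. ∎

*Proof of Theorem 1(ii):* Let $a$ be a unit eigenvector for $\lambda=\lambda(J)\le K$. Then $\|a\|_\infty\le\max_i\|J_i\|\le\sqrt{K\kappa}=o(1)$. Run the random experiment on the network, and put

$$\psi=Jx,\quad r_i=x_i-\tanh\psi_i,\quad Y=\sum_{i\in S}a_ix_i,\quad Z=\sum_{i\notin S}a_ix_i,\quad N=\sum_{i\in S}a_ir_i .$$

Given a sparse $S$, Lemma 3 shows that $\mathbb E\psi_i^2=O(\kappa)$. It also shows that $\|\psi\|_\infty\le\epsilon$ with probability $1-o(1)$, where $\epsilon=C\sqrt{\kappa\log n}=o(1)$.

We first compute second moments given a sparse $S$. For free $i$, the residual $r_i$ has mean zero given the other coordinates. Hence $\mathbb E[NZ]=0$ and $\mathbb Er_i^2=1-O(\kappa)$. For distinct free $i,j$, write $\tanh\psi_j=\alpha+\alpha'x_i$, with $\alpha,\alpha'$ not depending on $x_i$. The mean value theorem gives $\alpha'=J_{ij}(1+O(\psi_j^2+\kappa^2))$. Calculating as in [5],

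$$\mathbb E[r_ir_j]=-\mathbb E[(1-\tanh^2\psi_i)\alpha']=-J_{ij}(1+O(\kappa)).$$

We have $\sum_{i,j}|a_iJ_{ij}a_j|\le K$. Averaging over $S$, with expectations restricted to the event that $S$ is sparse, we get

$$\mathbb EN^2=\nu+o(1),\qquad\mathbb EZ^2=1-f+o(1),\qquad\mathbb E[NZ]=0,\tag{3}$$

where $\nu=f(1-f\lambda)>0$.

Next, since $a\cdot\psi=\lambda\,a\cdot x$,

$$Y-N=f\lambda\,a\cdot x+\sum_i(\sigma_i-f)a_i\psi_i+\sum_{i\in S}a_i(\tanh\psi_i-\psi_i).$$

Both sums tend to zero in probability. The first equals $v\cdot x$, where $v=\sum_i(\sigma_i-f)a_iJ_i$ depends only on $S$ and has $\mathbb E\|v\|^2\le K\kappa$, so Lemma 3 applies. In the second, replace $\tanh s-s$ by an odd $\epsilon^2$-Lipschitz function that agrees with it on $[-\epsilon,\epsilon]$. This changes the sum with probability $o(1)$, and Lemma 3 then applies with $\|\gamma\|\le2K\epsilon^2$.

Thus $Y=N+f\lambda\,a\cdot x+o_P(1)$. As $a\cdot x=Y+Z$, also $(1-f\lambda)\,a\cdot x=N+Z+o_P(1)$. Set

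$$\omega=\frac{\nu}{\nu+1-f},\qquad g(x)=\big(f\lambda+\omega(1-f\lambda)\big)\,a\cdot x .$$

Then $Y-g(x)=(1-\omega)N-\omega Z+o_P(1)$. By (3), the main term has restricted second moment $\tau(\lambda)+o(1)$, where

$$\tau(\lambda)=\Big(\frac1{f(1-f\lambda)}+\frac1{1-f}\Big)^{-1}.$$

The function $\tau$ is strictly decreasing, and $\tau(1)=f(1-f)/(1+f)$ is exactly the constant in (2).

For the network, the left side of (2) is therefore at least $1-\frac12t^2\tau(1+\delta)-o(1)$. For every model in $\mathcal T_{\rm uniq}$ it is at most $e^{-t^2\tau(1)/2}+o(1)$. For a small fixed $t>0$, the first bound exceeds the second by a positive constant. On the other hand, the two expectations differ by at most $2\max_zd_{\rm TV}(P_z^T,P_z^{J,h})$. ∎

### 3.2 The Construction for $\mathcal T_{\rm rec}$

The recursive model sets the variables in a random order. A variable cannot respond to clamps that come after it, so it is drawn with a slightly wrong mean, and later variables make up for the error. In the proof, the variables not yet set always form a smaller network. The argument combines Lindeberg's replacement method with the idea of a martingale of measures, familiar from localization schemes [6].

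A network on $b$ variables is *$(K,\rho)$-tame*, for $0<\rho<1$, if $|J_{ij}|\le K/b$, $\|h\|_\infty\le K$ and $\lambda(J)\le\rho$. In that case $\|J\|\le\|J\|_F\le K$ and $\|J_i\|\le K/\sqrt b$. In Lemmas 4–6 we fix a tame network and an intervention $z$, and constants depend on $K$ and $\rho$.

For a vector $\theta$, let $w(\theta)_i=\tanh\theta_i$ if $i$ is free, and $w(\theta)_i=z_i$ otherwise.

**Lemma 4** *(i) If $D$ is diagonal with entries in $[0,1]$, then $\|y\|_\infty\le C\|y-JDy\|_\infty$ for all $y$.*

*(ii) The equation $\phi=h+Jw(\phi)$ has a unique solution, and $\|\theta-\phi\|_\infty\le C\|\theta-h-Jw(\theta)\|_\infty$ for all $\theta$.*

*Proof:* *(i).* Let $r=y-JDy$. Then $(I-D^{1/2}JD^{1/2})D^{1/2}y=D^{1/2}r$, and $D^{1/2}JD^{1/2}\preceq\rho I$. So $\|Dy\|\le\sqrt b\,\|r\|_\infty/(1-\rho)$. Now use $|y_i|\le|r_i|+\|J_i\|\|Dy\|$.

*(ii).* Brouwer's theorem gives a solution. By the mean value theorem, $w(\theta)-w(\phi)=D(\theta-\phi)$ for some $D$ as in (i). This gives the bound, and the bound gives uniqueness. ∎

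We call $\phi$ the *mean field*. Write $P=P_z^{J,h}$, $w=w(\phi)$ and $\xi=x-w$, so that $\xi_i=0$ for clamped $i$. Then

$$\tfrac12x^\top Jx+h\cdot x=\tfrac12\xi^\top J\xi+\phi\cdot\xi+\text{const}.\tag{4}$$

A *form of degree $s$* is a sum $\sum c_{j_1\dots j_s}\xi_{j_1}\cdots\xi_{j_s}$ with non-random coefficients.

**Lemma 5** *(i) A form of degree $s\le3$ with coefficients in $[-1,1]$ has norm $O(b^{s/2})$ in $L^k(P)$, for every fixed $k$.*

*(ii) Under $P$, $\mathbb E\xi_j=O(1/b)$, and $\mathbb E[\xi_j\mid x_i]=O(1/b)$ for $j\ne i$.*

*(iii) If $\|h'\|_\infty\le K$, then $d_{\rm TV}(P_z^{J,h},P_z^{J,h'})\le C\sqrt b\,\|h-h'\|_\infty$.*

*Proof:* *(i).* Let $P_0$ be the product law with means $w$. The claim holds under $P_0$, since a term in the expansion of an even moment vanishes unless every index in it occurs at least twice. By Hölder's inequality, it suffices to bound $dP/dP_0$ in $L^r(P_0)$ for some $r>1$. By (4), this density is $e^{\xi^\top J\xi/2}$ divided by its mean under $P_0$. That mean is at least one by Jensen's inequality, since $\mathbb E_0\,\xi^\top J\xi=0$.

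We use the Hanson–Wright inequality [14]. It states that for independent centered variables bounded by 2, and an absolute constant $c_0>0$,

$$\Pr\big(|\xi^\top M\xi-\mathbb E\,\xi^\top M\xi|>t\big)\le2\exp\big(-c_0\min\{t^2/\|M\|_F^2,\ t/\|M\|\}\big).$$

Choose $r>1$ with $r^2\rho<1$, and let $r'=r/(r-1)$. Split $J=J^{(1)}+J^{(2)}$ spectrally, where $J^{(2)}$ carries the eigenvalues of modulus at most $c_0/(rr')$. Since $\|J\|_F\le K$, the rank $k_1$ of $J^{(1)}$ is bounded. Let $\Pi$ be the projection on its range, and let $\gamma$ be a standard Gaussian vector. By Hoeffding's lemma,

$$\mathbb E_0e^{r^2\xi^\top J^{(1)}\xi/2}\le\mathbb E_\gamma\mathbb E_0e^{r\sqrt\rho\,\xi\cdot\Pi\gamma}\le\mathbb E_\gamma e^{r^2\rho\|\Pi\gamma\|^2/2}=(1-r^2\rho)^{-k_1/2}.$$

Also $|\mathbb E_0\,\xi^\top J^{(2)}\xi|=|\mathbb E_0\,\xi^\top J^{(1)}\xi|\le Kk_1$. So $\mathbb E_0e^{rr'\xi^\top J^{(2)}\xi/2}=O(1)$ by Hanson–Wright. Hölder's inequality now gives $\mathbb E_0e^{r\xi^\top J\xi/2}=O(1)$.

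*(ii).* For free $j$ we have $\mathbb Ex_j=\mathbb E\tanh(\phi_j+J_j\cdot\xi)$, and $\mathbb E(J_j\cdot\xi)^2=O(1/b)$ by (i). Put $y=J\,\mathbb E\xi$ and $D=\operatorname{diag}(1-w_j^2)$. Taylor's formula gives $\mathbb E\xi=Dy+O(1/b)$ in each coordinate. Hence $y=JDy+O(1/b)$, and Lemma 4(i) gives the first claim.

Conditioning on a free $x_i$ is the same as clamping $i$. By Lemma 4(ii), this moves the mean field by $O(1/b)$. So the second claim follows from the first.

*(iii).* Along the segment from $h$ to $h'$, the derivative of the law has $\ell_1$ norm $\mathbb E|(h'-h)\cdot(x-\mathbb Ex)|$. Apply (i) at each point of the segment. ∎

The next lemma is the central step. It removes one variable from the network. Put $\Lambda(\theta)=\operatorname{diag}(1-\tanh^2\theta_j)$.

**Lemma 6 (Peeling)** *Let $b\ge2$, $\|\theta\|_\infty\le K$, $\mu=\tanh\theta$ and $\Lambda=\Lambda(\theta)$. Let $A$ be symmetric with $|A_{jl}|\le K/b$. Suppose that, for some $\varepsilon\ge b^{-1/2}$,*

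$$\|\theta-\phi\|_\infty\le\varepsilon,\qquad|(J+2A+A\Lambda A)_{jl}|\le\varepsilon/b\quad\text{for all }j,l.$$

*Choose a variable $i$ uniformly, and a sign $\hat x$ with mean $\mu_i$. Let $x_i=\hat x$ if $i$ is free, and $x_i=z_i$ otherwise. Draw the other variables from the equilibrium under $z$ of the network obtained by deleting index $i$ from*

$$J'=\frac b{b-1}J,\qquad h'=h+\frac{h+bx_iJ_i+b(\hat x-\mu_i)A_i-\theta}{b-1}.$$

*Then the law of $x$ is within $C\varepsilon^2/\sqrt b$ of $P$ in total variation.*

*Proof:* The two hypotheses always hold with some bounded $\varepsilon$, so we may assume $\varepsilon=O(1)$. Put $\eta=\varepsilon^2/\sqrt b$, and note that $\eta\ge\varepsilon/b\ge b^{-3/2}$. Bounds on random quantities refer to $L^k(P)$ for every fixed $k$, so they can be multiplied. Define

$$d=\phi-\theta,\qquad\ell_i=A_i\cdot\xi,\qquad W=\tfrac12\xi^\top J\xi+d\cdot\xi .$$

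By Lemma 5(i), $\ell_i=O(b^{-1/2})$ and $W=O(\varepsilon\sqrt b)$.

By (4), given $i$ and $\hat x$, the other variables have the law $P(\cdot\mid x_i)$ reweighted by $e^\Delta$, where

$$\Delta=\frac{b(\hat x-\mu_i)\ell_i+W}{b-1}.$$

This quantity is bounded pointwise and is $O(b^{-1/2})$. Therefore

$$e^\Delta=1+(\hat x-\mu_i)\ell_i+\tfrac12(\hat x-\mu_i)^2\ell_i^2+W/b+O(\eta).\tag{5}$$

Each value of a free $x_i$ has probability at least $c$, so the moment bounds also hold given $x_i$. With Lemma 5(ii), this gives $\mathbb E[\ell_i\mid x_i]=O(1/b)$ and $\mathbb E[W\mid x_i]=O(1)$. Thus the normalizing constant is $\mathbb E[e^\Delta\mid x_i]=1+O(1/b)$.

Let $L_i$ be the density with respect to $P$ of the law of $x$ given $i$. If $i$ is clamped, we average (5) over $\hat x$ and obtain

$$L_i=\text{const}+\tfrac12\Lambda_{ii}\ell_i^2+W/b+O(\eta).$$

If $i$ is free, then $\hat x=x_i$. Lemma 5(ii) gives $P(x_i)=(1+w_ix_i)/2+O(1/b)$, so

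$$L_i=(\omega_i+r_i)e^\Delta,\qquad\omega_i=\frac{1+\mu_ix_i}{1+w_ix_i},$$

where $r_i=O(1/b)$ depends only on $x_i$. Every function of $x_i$ is affine in $\xi_i$. With non-random coefficients, we have

$$\begin{aligned}
r_i&=\text{const}+O(1/b)\,\xi_i,\\
\omega_i&=1+\frac{\mu_i-w_i}{1-w_i^2}\,\xi_i=1-\big(d_i+O(\varepsilon^2)\big)\xi_i,\\
\omega_i(x_i-\mu_i)&=\frac{1-\mu_i^2}{1-w_i^2}\,\xi_i=\big(1+O(\varepsilon)\big)\xi_i,\\
\omega_i(x_i-\mu_i)^2&=\Lambda_{ii}+O(1)\,\xi_i .
\end{aligned}$$

Also $r_ie^\Delta=r_i+O(\eta)$ and $\omega_iW/b=W/b+O(\eta)$.

Now sum over all $i$. The unspecified coefficients above produce three forms, of degrees one, two and three, with coefficients $O(\varepsilon^2)$, $O(\varepsilon/b)$ and $O(b^{-2})$ respectively. Each is $O(b\eta)$ by Lemma 5(i). Hence

$$\begin{aligned}
\sum_iL_i&=\text{const}-d\cdot\xi+\xi^\top A\xi+\tfrac12\xi^\top A\Lambda A\xi+W+O(b\eta)\\
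&=\text{const}+\tfrac12\xi^\top(J+2A+A\Lambda A)\xi+O(b\eta)\\
&=\text{const}+O(b\eta).
\end{aligned}$$

The density of the law of $x$ is $b^{-1}\sum_iL_i$. It has mean one, so it is $1+O(\eta)$. ∎

We return to the network on $n$ variables in Theorem 1(i), with $\rho=1-\delta$. To use Lemma 6 we must solve $J+2A+A\Lambda A=0$. This amounts to taking a square root, which is real because the gain is below one.

**Lemma 7** *For each $\theta\in\mathbb R^n$ there is a symmetric solution $A(\theta)$ of $J+2A+A\Lambda(\theta)A=0$, such that $|nA_{jl}(\theta)|\le C$ and $|nA_{jl}(\theta)-nA_{jl}(\theta')|\le C\|\theta-\theta'\|_\infty$.*

*Proof:* Put

$$R=(I-\Lambda^{1/2}J\Lambda^{1/2})^{1/2},\qquad M=\Lambda^{1/2}(I+R)^{-2}\Lambda^{1/2},\qquad A=-\tfrac12(J+JMJ).$$

Then $\Lambda^{1/2}A\Lambda^{1/2}=-\frac12(I-R^2)-\frac12(I-R)^2=R-I$. The equation follows from $(I-R^2)+2(R-I)+(R-I)^2=0$.

We have $\|M\|\le1$. The matrix square root is Lipschitz in operator norm on matrices $\succeq\delta I$, so $\|M(\theta)-M(\theta')\|\le C\|\theta-\theta'\|_\infty$. Both bounds now follow from $(JMJ)_{jl}=J_j^\top MJ_l$ and $\|J_j\|\le K/\sqrt n$. ∎

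**The model**

Let $n_1=\lceil n^{7/15}\rceil$ and $n_2=\lceil n^{1/5}\rceil$. For $n_1\le k\le n-n_2$, let

$$m_k=\min\{k-n_1+1,\ n-k\}^{2/3}.$$

Note that $|m_{k+1}-m_k|=O(m_k^{-1/2})$.

**Definition 2** *The model $T^*$ sets the variables in a uniformly random order. The first $n_1$ and the last $n_2$ are fair coins, and no equation reads them. The others are called active. Start with $\theta_{n_1}=h$. For $n_1\le k<n-n_2$, let $i$ be the variable in position $k+1$. Its equation is $X_i=\hat x$, where $\hat x$ is a sign drawn with mean $\mu_i=\tanh\theta_{k,i}$. If $x_i$ is the value that $X_i$ actually takes, put*

$$y_k=h+nx_iJ_i+n(\hat x-\mu_i)A_i(\theta_k),\qquad\theta_{k+1}=\theta_k+\frac{y_k-\theta_k}{m_k}.\tag{6}$$

The exogenous variable holds the order and one independent uniform number for each variable. Each $\hat x$ and each $\theta_k$ is a function of $u$ and the values of earlier variables. So $T^*\in\mathcal T_{\rm rec}$. The vectors $\theta_k$ are convex combinations of bounded vectors, so $\|\theta_k\|_\infty\le C$.

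The update (6) is a stochastic approximation [13] of the mean field. The term containing $A$ has mean zero, and serves to give the fluctuations the right covariance.

For the analysis, fix $z$ and let $\phi$ be the mean field of the whole network. For a set $B$ of $b$ variables, let $J^B$ and $A^B$ be $n/b$ times the principal submatrices of $J$ and $A$ on $B$. Put

$$\zeta_B=\frac nb\sum_{i\in B}w(\phi)_iJ_i-Jw(\phi),\qquad\rho'=\frac{1+\rho}2 .$$

**Lemma 8** *A uniformly random set $B$ of size $b\ge n_2$ has the following properties with probability at least $1-n^{-2}$.*

*(i) $\lambda(J^B)\le\rho'$.*

*(ii) $\|\zeta_B\|_\infty\le C\sqrt{(\log n)/b}$.*

*(iii) For all $\theta$, with $A=A(\theta)$ and $\Lambda=\Lambda(\theta)$ restricted to $B$, the entries of $b(J^B+2A^B+A^B\Lambda A^B)$ have modulus at most $C\big(\|\theta-\phi\|_\infty+\sqrt{(\log n)/b}\big)$.*

*Proof:* Suppose a function of $B$ changes by $O(1/b)$ when one element is exchanged. By Azuma's inequality, it is within $C\sqrt{(\log n)/b}$ of its mean with probability at least $1-n^{-5}$. Applied to the coordinates of $\zeta_B$, this gives (ii).

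The entry $(j,l)$ in (iii) is

$$nJ_{jl}+2nA_{jl}+\frac1b\sum_{i\in B}(nA_{ji})\Lambda_{ii}(nA_{il}).$$

This expression is defined for all $j,l\le n$. At $\theta=\phi$ it has mean zero, so the same bound applies. By Lemma 7 it is Lipschitz in $\theta$, which gives (iii).

For (i), let $F(M)=\operatorname{tr}[M^2(M+KI)^{2s}]$, where the constant integer $s$ satisfies

$$\rho'^2(K+\rho')^{2s}\ge K^2(K+\rho)^{2s}+1.$$

The spectrum of $J$ lies in $[-K,\rho]$ and $\|J\|_F\le K$, so $F(J)\le K^2(K+\rho)^{2s}$. For fixed $j\ge2$, the trace of $(J^B)^j$ is the average of a bounded function over the $j$-tuples of $B$. Its mean is $\operatorname{tr}J^j+O(1/b)$, and one exchange changes it by $O(1/b)$. Hence $F(J^B)<F(J)+1$ with the required probability. Every eigenvalue contributes a non-negative term to $F(J^B)$, so none exceeds $\rho'$. ∎

Call such a set *typical*. Let $B_k$ be the set of the last $n-k$ variables in the order.

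**Lemma 9** *For $n_1\le k\le n-n_2$, the model $T^*$ under $z$ satisfies $\mathbb E\|\theta_k-\phi\|_\infty^2\le C(\log n)/m_k$.*

*Proof:* We use twice the following fact. If $0\le a_k\le C$ and

$$a_{k+1}\le(1-c/m_k)\,a_k+C(\log n)/m_k^2,\tag{7}$$

then $m_ka_k=O(\log n)$. While $m_k$ is below a suitable constant, this is immediate at both $k$ and $k+1$. Otherwise $m_{k+1}/m_k=1+O(m_k^{-3/2})$ gives

$$m_{k+1}a_{k+1}\le\Big(1-\frac c{2m_k}\Big)m_ka_k+\frac{2C\log n}{m_k},$$

and the claim follows by induction.

Condition on the first $k$ steps. Write $B=B_k$, $b=n-k$, $m=m_k$ and $v=w(\theta_k)-w(\phi)$. The next variable $i$ is uniform in $B$, so the conditional mean $\bar y$ of $y_k$ satisfies

$$\bar y-\phi=\frac nb\sum_{j\in B}v_jJ_j+\zeta_B.\tag{8}$$

Define

$$V_k=\frac1b\sum_{j\in B\cap S}\int_{\phi_j}^{\theta_{k,j}}(\tanh s-\tanh\phi_j)\,ds .$$

Since the fields are bounded, $V_k$ is within constant factors of $\|v_B\|^2/b$.

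Deleting a uniform element from an average leaves its expectation unchanged. We apply Taylor's formula to $V_{k+1}$ and restore the deleted element in the first-order term, at a cost $O(1/(mb))=O(1/m^2)$. By (8), the conditional mean of $V_{k+1}$ is at most

$$V_k+\frac1{mb}\Big[v_B^\top J^Bv_B-v_B\cdot(\theta_k-\phi)_B+v_B\cdot(\zeta_B)_B\Big]+\frac C{m^2}.$$

We have $v_j(\theta_{k,j}-\phi_j)\ge v_j^2$. So for typical $B$ the bracket is at most

$$-(1-\rho')\|v_B\|^2+C\|v_B\|\sqrt{\log n}\ \le\ -cbV_k+C\log n .$$

Atypical sets add $O(n^{-2})$ in expectation. As $m\le b$, the sequence $\mathbb EV_k$ satisfies (7). Thus $\mathbb EV_k=O((\log n)/m)$, and then (8) gives $\mathbb E\|\bar y-\phi\|_\infty^2=O((\log n)/m)$.

Now let $q=\log n$, so that $\|\cdot\|_\infty\le\|\cdot\|_q\le e\|\cdot\|_\infty$. For $q\ge2$, a fixed vector $r$ and a centered random vector $\gamma$, one has $\mathbb E\|r+\gamma\|_q^2\le\|r\|_q^2+(q-1)\mathbb E\|\gamma\|_q^2$ (see [7]). Apply this conditionally to

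$$\theta_{k+1}-\phi=\Big[\Big(1-\frac1m\Big)(\theta_k-\phi)+\frac1m(\bar y-\phi)\Big]+\frac{y_k-\bar y}m,$$

and use convexity of $\|\cdot\|_q^2$ on the bracket. It follows that $\mathbb E\|\theta_k-\phi\|_q^2$ also satisfies (7). ∎

*Proof of Theorem 1(i):* Define

$$h^k=h\quad(k<n_1),\qquad h^k=h+\frac{m_k(\theta_k-\phi)}{n-k}\quad(n_1\le k\le n-n_2).$$

These fields are bounded. They depend on $z$ through $\phi$, but they occur only in the proof. Let $Q_k$ be the law of $x$ when the first $k$ variables are produced by $T^*$ under $z$, and the rest are drawn from the equilibrium under $z$ of the network $(J^{B_k},h^k)$ on $B_k$. Then $Q_0=P_z^{J,h}$.

To compare $Q_k$ with $Q_{k+1}$, condition on the first $k$ steps and put $b=n-k$. We may assume that $B_k$ is typical, at a total cost of $1/n$ over all $k$. The network on $B_k$ is then tame. So is the network left by peeling, whose gain is at most $\rho'b/(b-1)$ and whose couplings are exactly $J^{B_{k+1}}$.

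*The first coins.* For $k<n_1$, apply Lemma 6 with $\theta=0$, $A=0$ and $\varepsilon=O(1)$. The resulting field differs from $h^{k+1}$ by $O(1/n)$. Together with Lemma 5(iii), this gives $d_{\rm TV}(Q_k,Q_{k+1})=O(n^{-1/2})$. These steps cost $O(n_1/\sqrt n)=O(n^{-1/30})$ in total.

*The active variables.* Let $n_1\le k<n-n_2$. The restriction of $\phi$ to $B_k$ solves the mean field equation of $(J^{B_k},h^k)$ up to an error of at most $\|\theta_k-\phi\|_\infty+\|\zeta_{B_k}\|_\infty$. By Lemmas 4(ii) and 8, Lemma 6 applies to this network with $\theta_k$, the matrix $A^{B_k}(\theta_k)$, and

$$\varepsilon=C\big(\|\theta_k-\phi\|_\infty+\sqrt{(\log n)/b}\,\big).$$

By (6), the field $h'$ that it produces satisfies, on $B_{k+1}$,

$$(b-1)(h'-h)=b(h^k-h)+y_k-\theta_k=m_k(\theta_{k+1}-\phi).$$

Hence $h'-h^{k+1}=(m_k-m_{k+1})(\theta_{k+1}-\phi)/(b-1)$. Lemmas 6, 5(iii) and 9 give

$$d_{\rm TV}(Q_k,Q_{k+1})\le\fr{C}{\sqrt b}\Big(\mathbb E\varepsilon^2+m_k^{-1/2}\,\mathbb E\|\theta_{k+1}-\phi\|_\infty\Big)\le\frac{C\log n}{m_k\sqrt b}.$$

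Since $1/m_k\le(k-n_1+1)^{-2/3}+b^{-2/3}$, the sum over $k$ is

$$O\big((n^{-1/6}+n_2^{-1/6})\log n\big)=O(n^{-1/30}\log n).$$

*The last coins.* The laws $Q_{n-n_2}$ and $P_z^{T^*}$ differ only in how the last $n_2$ variables are drawn. The first $n_1$ coins hide this difference, by the second moment argument used for planted sets (cf. [1]).

Condition on the active variables, their order and their random numbers. This determines $\theta_{n-n_2}$. The set $B$ of the last $n_2$ variables is still a uniform subset of the $n_1+n_2$ inactive ones. Under $T^*$, the free inactive variables are fair coins. Under $Q_{n-n_2}$, their density with respect to fair coins is $L=\mathbb E_BL_B$, where $L_B$ is a density depending only on the coordinates in $B$.

A density on $s$ fair coins is at most $2^s$. Integrating out the coordinates outside $B\cap B'$ therefore shows that $L_BL_{B'}$ has mean at most $2^{|B\cap B'|}$. For independent $B$ and $B'$,

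$$\mathbb EL^2\le\mathbb E\,2^{|B\cap B'|}=\mathbb E\sum_{U\subseteq B}\mathbf 1[U\subseteq B']\le\Big(1+\frac{n_2}{n_1}\Big)^{n_2}.$$

So $\mathbb E|L-1|=O(n_2/\sqrt{n_1})=O(n^{-1/30})$.

All bounds are uniform in $z$, and $T^*$ does not depend on $z$. Adding them proves the claim. ∎

### 3.3 The Bound for $\mathcal T_{\rm srec}$

It remains to show that the order cannot be fixed.

*Proof of Theorem 1(iii):* Take a model in $\mathcal T_{\rm srec}$ and a causal order valid for all $u$. Cut the order into $L=\lceil4K/\delta\rceil$ nearly equal intervals. The block diagonal part of $J$ has norm at most $2K/L\le\delta/2$, so some off-diagonal block has norm at least $\delta/(2L^2)$. As $J$ is symmetric, there is an initial segment $S$ with $\|J_{S,S^c}\|\ge c$.

A top unit right singular vector of this block has entries $O(n^{-1/2})$. Scale it into the cube $[-1,1]^{S^c}$. By convexity of the norm, some vertex $z$ of the cube satisfies $\|J_{S,S^c}z\|\ge c\sqrt n$.

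Clamp $S^c$ at $z$. The mean field satisfies $\phi_S=J_{S,S}w_S+J_{S,S^c}z$, so $(1+K)\|\phi_S\|\ge c\sqrt n$. Since $\phi$ is bounded, $\|w_S\|^2\ge cn$. By Lemma 5(i), the event $w_S\cdot x_S>0$ has probability $1-o(1)$ in the network. By symmetry, the same event has probability $o(1)$ when $S^c$ is clamped at $-z$. The model gives it equal probabilities under the two interventions, because $S$ precedes $S^c$. ∎

## 4 Applications

The first application concerns tests for recursiveness. Suppose an experimenter chooses interventions adaptively, applies each to a fresh unit, and records all $n$ variables. Under the hypotheses of Theorem 1(i), the records of $r$ such experiments on the network and on $T^*$ can be coupled to agree except with probability $O(rn^{-1/30}\log n)$. So no test that is valid for all recursive models can detect this feedback with $o(n^{1/30}/\log n)$ experiments. This includes the strong feedback of Example 2. Under the hypotheses of part (iii), experiments do reject any given causal order, but such a rejection does not establish a cycle within a unit.

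The second application is a test for the existence of a functional model. Inequality (2) assumes nothing about the graph or about confounding. It also survives the addition of hidden endogenous variables, provided the larger model has unique solutions. Indeed, their values are then determined by $x$ and $u$, and (1) still holds.

Under the hypotheses of Theorem 1(ii), the network violates (2) by a constant. The test statistic is bounded and is computed from the leading eigenvalue and eigenvector of $J$. By Hoeffding's inequality, $O(\log(1/\alpha))$ runs of the random experiment distinguish the network from the whole class $\mathcal T_{\rm uniq}$ with error at most $\alpha$. In this range the equilibrium semantics of [11] is experimentally incompatible with the functional semantics of [8, 9].

## 5 Summary

We have located dense Ising networks without external field in the hierarchy $\mathcal T_{\rm srec}\subseteq\mathcal T_{\rm rec}\subseteq\mathcal T_{\rm uniq}$, for gains bounded away from one. Below one, an explicit recursive model reproduces all interventions with vanishing error, and a single causal order fails if the operator norm of the couplings is bounded below. Above one, an inequality valid throughout $\mathcal T_{\rm uniq}$ is violated. For these networks, allowing cycles does not enlarge the range of gains that functional models can represent.

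The positive result is asymptotic, concerns interventions that fix values, and does not restrict the recursive model to the edges of the network. We leave open the case in which the gain tends to one, the threshold for a given non-zero field, and whether Theorem 1(i) extends to the sparser networks covered by Theorem 1(ii).
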